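# Explicit, Tuning-Free First-Order Networks of Bounded Degree Need Θ(m·min{m, n−m}) Hidden Neurons for Equality Constrained Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—For problems with $n$ variables and $m$ equality constraints, the gradient projection network of Barbarosou and Maratos makes every nondegenerate local minimizer exponentially stable, for all positive gains and without second derivatives. That network is implicit: its $m$ multipliers are fixed by an algebraic loop. This paper determines the cost of removing the loop. We consider smooth explicit networks that read the cost, the constraints and their gradients only at their own output, and that have degree at most $d$ in the constraint Jacobian. Such a network is called tuning-free if its output converges locally exponentially to every nondegenerate minimizer, from around a rest state that does not depend on second derivatives. For $m\ge 8d+2$, every tuning-free network is shown to have at least $m\min\{m,n-m\}/(1600d^2)$ hidden neurons. Quadratic costs and linear constraints already force this bound, for almost every constraint matrix. Tuning-free networks of degree at most three with at most $3m\min\{m,n-m\}$ hidden neurons are constructed, so the order is exact for each fixed $d\ge3$.**

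***Index Terms*—Recurrent neural networks, constrained optimization, non-convex problems, exponential stability, lower bounds.**

## I. Introduction

Two classes of smooth recurrent networks are commonly used to solve non-convex equality constrained problems exactly. The first consists of the Lagrangian networks [2], which are explicit and add one neuron per constraint. Their local stability is guaranteed when the Hessian of the Lagrangian is positive definite on the whole space. A quadratic penalty restores this property, but only above a threshold that depends on second derivatives [3]. Recent designs based on proportional-integral control of the multipliers [4], [5] are closely related to these penalized networks.

The second class projects the cost gradient onto the tangent space of the constraints. It goes back to Tanabe [6] and Yamashita [7], and includes the feedback linearization method of [4] and the landing methods discussed in [8]. Barbarosou and Maratos [1] realized such a flow as a circuit, the non-feasible gradient projection neural network (NFGPNN). They proved that every regular point satisfying the second order sufficient conditions is exponentially stable, whatever the positive gains [1, Theorem 1]. The price is an algebraic loop of ideal amplifiers, which solves a linear system at every instant. In the framework of [5], likewise, the projection appears in the limit of an infinite gain.

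It is natural to ask whether the guarantee of [1] can be had with an explicit network as small as a Lagrangian one. Lower bounds obtained by viewing a method as a linear system in feedback with the Hessian are known for convergence rates in unconstrained optimization [9], [10]. We borrow that viewpoint, but we know of no earlier lower bound on the number of neurons for the present task.

The problem considered is

$$\text{(P)}\qquad \min_{x\in R^n}\{f(x): h(x)=0\},\tag{1}$$

where $f:R^n\to R$ and $h:R^n\to R^m$ are twice continuously differentiable and $p=n-m\ge1$. Let $J(x)$ be the $m\times n$ Jacobian of $h$. A feasible point $x^*$ is a *nondegenerate minimizer* if $J(x^*)$ has rank $m$, $\nabla f(x^*)+J(x^*)^{\mathrm T}\lambda^*=0$ for some $\lambda^*$, and the Hessian $H$ of $f+\lambda^{*\mathrm T}h$ at $x^*$ is positive definite on $\ker J(x^*)$.

Three results are established for smooth first-order networks, in the sense of Section II. First, at a minimizer of a quadratic problem with linear constraints, stability for all admissible Hessians forces the linearized network to decouple the normal directions exactly. Second, for $m\ge8d+2$, a tuning-free explicit network of degree at most $d$ in $J$ needs $\Omega(m\min\{m,p\}/d^2)$ hidden neurons. Third, this order is attained for every fixed $d\ge3$. Thus, for $n\ge2m$ and bounded degree, the $m$ algebraic variables of NFGPNN can be replaced by $\Theta(m^2)$ neurons and by no smaller order.

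The lower bound rests on an algebraic statement (Lemma 2): the kernel of a matrix is spanned by low-degree polynomials in its entries only on varieties of large codimension. Playing degree against codimension is a familiar idea in algebraic complexity [11], and a degree bound for kernel vectors on a determinantal hypersurface appears in [12]. The upper bounds use known components, namely dynamic matrix inversion [13], [14] and Oja's subspace flow [15].

Section II defines the class of networks and derives two members of it. Section III states the results, Section IV gives examples, and Section V concludes. The longer proofs are in the Appendix.

## II. Derivation of the Neural Networks

With gains $\mu,\rho>0$, NFGPNN is the implicit system

$$\dot x=-\mu(\nabla f+J^{\mathrm T}\lambda),\qquad J\dot x=-\rho h.\tag{2}$$

These equations have degree one in $J$, but they must be solved for $\lambda$. We compare them with networks in which no equation has to be solved.

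*Definition 1:* Fix $n$ and $m$. An *explicit first-order network* has a state $w=(x,z)\in R^n\times R^k$, with output $x$ and hidden state $z$. It reads $f,h,\nabla f,J$ at $x$ and obeys

$$y_i=\varphi_i\big(\Pi_i(w,f,h,\nabla f,J,y_1,\dots,y_{i-1})\big),\qquad i=1,\dots,\ell,\tag{3}$$

$$\dot w=\Pi_{\ell+1}(w,f,h,\nabla f,J,y_1,\dots,y_\ell).\tag{4}$$

Here $\ell\ge0$, and the $\Pi_i$ are vectors of real polynomials whose coefficients, the *weights*, do not depend on the problem. The map $\varphi_i$ applies to each component a scalar $C^\infty$ function defined on an open subset of $R$.

Let $u$ be the total number of components of $y_1,\dots,y_\ell$. The number of *hidden neurons* is $k+u$. The *degree* is the sum over $i$ of the degrees of $\Pi_i$ in the entries of $J$. We abbreviate (3), (4) as $\dot w=F(w,f,h,\nabla f,J)$.

*Remark 1:* Only integrators and activation units are counted. Summers and multipliers are free, and the degree in the variables other than $J$ is unrestricted. Sigmoids, reciprocals and square roots are admissible activations on their smooth domains. Sliding-mode networks, which operate at a discontinuity, are not covered. Neither are networks that evaluate gradients at several points, since these can form difference quotients.

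An equilibrium $w^*=(x^*,z^*)$ is *output stable* if there are $\psi,\xi>0$ such that all solutions starting near $w^*$ exist for $t\ge0$ and satisfy

$$\|x(t)-x^*\|\le\psi e^{-\xi t}\|w(0)-w^*\|.$$

Every exponentially stable equilibrium is output stable.

*Definition 2:* A network is *tuning-free* if it has the following property. To the data $(x^*,f(x^*),\nabla f(x^*),J(x^*))$ one can assign a state $(x^*,z^*)$ that is an output stable equilibrium for every problem (P) having $x^*$ as a nondegenerate minimizer with these data.

*Remark 2:* No regularity of the assignment is required. The equilibria with output $x^*$ depend only on the listed data. Hence a network is tuning-free if it has exactly one such equilibrium for each nondegenerate minimizer and that equilibrium is exponentially stable. Letting $z^*$ depend on $H$ would allow a penalty parameter to be hidden in the initial state (see Example 2).

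We now derive two explicit networks. Put $r=\nabla f+J^{\mathrm T}\lambda$, where $\lambda\in R^m$ is now a hidden state. The first network also stores a symmetric $m\times m$ matrix $S$ that tracks $(JJ^{\mathrm T})^{-1}$:

$$\begin{aligned}\dot x&=-\mu(I-J^{\mathrm T}SJ)r-\rho J^{\mathrm T}Sh,\\ \dot\lambda&=-Jr,\\ \dot S&=2I-JJ^{\mathrm T}S-SJJ^{\mathrm T}.\end{aligned}\tag{5}$$

It has degree three and $m(m+3)/2$ hidden neurons. The second stores an $n\times p$ matrix $U$ that tracks an orthonormal basis of $\ker J$:

$$\begin{aligned}\dot x&=-\mu UU^{\mathrm T}r-\rho J^{\mathrm T}h,\\ \dot\lambda&=-Jr,\\ \dot U&=(I-UU^{\mathrm T}-J^{\mathrm T}J)U.\end{aligned}\tag{6}$$

It has degree two and $m+np$ hidden neurons.

In both networks the approximate projection acts on $r$ rather than on $\nabla f$. At equilibrium, errors in the projection then multiply a zero vector, while errors in $\lambda$ are annihilated by the projection. For this reason no separation of time scales is needed.

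## III. Main Results

### A. Necessity of a Projection

Fix $x^*\in R^n$ and a matrix $J$ of rank $m$. Let $\mathcal H$ be the open set of symmetric matrices that are positive definite on $\ker J$. For $H\in\mathcal H$, the point $x^*$ is the unique minimizer of

$$\min_x\left\{\tfrac12(x-x^*)^{\mathrm T}H(x-x^*):\ J(x-x^*)=0\right\},\tag{7}$$

and it is nondegenerate. A *rest state* is a point $w^*=(x^*,z^*)$ with $F(w^*,0,0,0,J)=0$. It is an equilibrium for all the problems (7).

Let $F_w$, $F_h$ and $B$ be the partial derivatives of $F$ at $(w^*,0,0,0,J)$ with respect to $w$, $h$ and $\nabla f$. Let $C=[I\ \ 0]$, so that $x=Cw$. The linearization of the network and its transfer matrix from the gradient signal to the output are

$$A_H=F_w+F_hJC+BHC,\qquad G_H(s)=C(sI-A_H)^{-1}B.\tag{8}$$

*Assumption 1:* (a) The rest state $w^*$ is output stable for some $H_0\in\mathcal H$. (b) For every $H\in\mathcal H$, it is output stable or stable in the sense of Lyapunov.

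A tuning-free network has such a rest state for every $(J,x^*)$.

*Theorem 1:* Let $F$ be any continuously differentiable function, not necessarily of the form (3), (4), and let Assumption 1 hold. Then

$$JG_{H_0}(s)\equiv0\qquad\text{or}\qquad G_{H_0}(s)J^{\mathrm T}\equiv0.\tag{9}$$

*Proof:* See the Appendix. □

Thus, to first order, either a disturbance of the gradient never reaches the constraint residual, or its normal component never reaches the output. An approximate projection that satisfies neither identity is insufficient, however accurate it is.

### B. Lower Bound on the Number of Neurons

*Theorem 2:* Consider an explicit first-order network of degree at most $d$, where $d\ge1$ and $b=\lfloor m/(4d+1)\rfloor\ge2$. Suppose that

$$k+2u<\tfrac18\,b\min\{b,2p\}.\tag{10}$$

Then for almost every $J$ and, given $J$, almost every $x^*$, no rest state satisfies Assumption 1. In other words, a rest state that is output stable for one problem (7) is both Lyapunov unstable and not output stable for another.

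*Proof:* See the Appendix. □

The exceptional matrices form a null set, so failure occurs even with $J$ arbitrarily close to $[I\ \ 0]$. The norm of the destabilizing Hessian is not bounded in advance.

Since $b\ge m/(10d)$ and $k+u\ge(k+2u)/2$, we obtain the following.

*Corollary 2.1:* If $d\ge1$ and $m\ge8d+2$, every tuning-free explicit first-order network of degree at most $d$ has at least $m\min\{m,p\}/(1600d^2)$ hidden neurons. In particular, for $n\ge2m$, tuning-free networks with $O(m)$ hidden neurons have degree $\Omega(\sqrt m)$.

### C. Sharpness of the Bound

*Theorem 3:* For all $\mu,\rho>0$, the networks (5) and (6) are tuning-free. Moreover, (5) has exactly one equilibrium whose output is a given nondegenerate minimizer, and this equilibrium is exponentially stable.

*Proof:* See the Appendix. □

Use (5) when $p\ge m$, with at most $2m^2$ hidden neurons. Use (6) when $p<m$, with at most $3mp$. This gives the main conclusion.

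*Corollary 3.1:* Let $d\ge3$ and $m\ge8d+2$. The least number $\nu$ of hidden neurons in a tuning-free explicit first-order network of degree at most $d$ satisfies

$$\frac{m\min\{m,n-m\}}{1600\,d^2}\le\nu\le3m\min\{m,n-m\}.\tag{11}$$

*Remark 3:* The bound also has the right order at the opposite extreme. By Theorem 2, a tuning-free network with no hidden neurons has $m<8d+2$, so its degree is $\Omega(m)$. Degree $2m$ suffices. Clearing the determinant, as in Branin's method [16], gives

$$\dot x=-\big[\det(JJ^{\mathrm T})I-J^{\mathrm T}\operatorname{adj}(JJ^{\mathrm T})J\big]\nabla f-J^{\mathrm T}h.$$

Its linearization is the stable system (16) of the Appendix, with $\mu=\det(JJ^{\mathrm T})$, $\rho=1$ and $W=J^{\mathrm T}J$.

## IV. Examples

*Example 1:* Give the algebraic loop of NFGPNN a time constant $\varepsilon>0$:

$$\dot x=-\mu r,\qquad \varepsilon\dot\lambda=-Jr+(\rho/\mu)h.$$

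For $\varepsilon=0$ this is (2). Take $f=\frac12(x_1^2-\tau x_2^2)$ and $h=x_2$. The $(x_2,\lambda)$ subsystem has determinant $\rho/\varepsilon$ and trace $\mu\tau-1/\varepsilon$, so it is unstable once $\tau>1/(\mu\varepsilon)$. Corollary 2.1 shows that, for large $m$ and $n\ge2m$, no compensator of bounded degree with $O(m)$ neurons removes this kind of failure. On the same problem, the linearization of (5) has eigenvalues $-\mu,-\rho,-1,-2$ for every $\tau$.

*Example 2:* About $m$ hidden neurons suffice if other requirements are relaxed.

- *Tuning allowed.* The network $\dot x=-r-\gamma J^{\mathrm T}h$, $\dot\lambda=h$ has degree one. It is exponentially stable whenever $H+\gamma J^{\mathrm T}J$ is positive definite, which holds for all large $\gamma$ [3].
- *Rest state depending on $H$.* Append $\dot\gamma=-\sin2\pi\gamma$ to the preceding network. Each nondegenerate minimizer then has an exponentially stable equilibrium, with $\gamma$ a sufficiently large integer.
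- *Second derivatives allowed.* For $C^3$ data, let $\mathcal L=f+\lambda^{\mathrm T}h$ and apply gradient descent to $\frac12\|\nabla\mathcal L\|^2$ in the variables $(x,\lambda)$. The linearization is $-(\nabla^2\mathcal L)^2$, which is negative definite at every nondegenerate minimizer.

## V. Conclusions

The local guarantee of Barbarosou and Maratos can be obtained without an algebraic loop. Within smooth first-order networks of any fixed degree $d\ge3$, this takes $\Theta(m\min\{m,n-m\})$ hidden neurons, whereas the implicit network needs only $m$ additional variables.

The constants have not been optimized, and the lower bound exceeds $m$ only for large problems. The exact dependence on $d$, between constant degree and degree of order $m$, remains open. No global convergence is claimed for (5) or (6).

## Appendix

*Proof of Theorem 1:* The unobservable subspace $\bigcap_{i\ge0}\ker CA_H^i$ is invariant under $A_H$ and does not depend on $H$. For every symmetric $H$, let $\chi_H$ be the monic characteristic polynomial of the map that $A_H$ induces on the quotient by this subspace. Passing to the quotient does not change $G_H$.

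If $w^*$ is output stable for $H$, differentiation with respect to the initial state gives $\|Ce^{tA_H}\|\le\psi e^{-\xi t}$. By observability, all roots of $\chi_H$ then have negative real parts. If $w^*$ is Lyapunov stable, $A_H$ has no eigenvalue with positive real part. Assumption 1 therefore gives

$$\chi_{H_0}(0)\ne0,\qquad \operatorname{Re}s\le0\ \text{ for every root } s \text{ of }\chi_H,\quad H\in\mathcal H.\tag{12}$$

In particular, $\chi_H$ has nonnegative coefficients for $H\in\mathcal H$. For any $v\in R^n$ and $\tau\in R$, the rank-one determinant formula yields

$$\chi_{H+\tau vv^{\mathrm T}}(s)=\chi_H(s)-\tau\,\chi_H(s)\,v^{\mathrm T}G_H(s)v.\tag{13}$$

Let $v\in\operatorname{range}J^{\mathrm T}$ and $H\in\mathcal H$. Then $H+\tau vv^{\mathrm T}\in\mathcal H$ for every real $\tau$. The coefficients in (13) are affine in $\tau$ and nonnegative, hence constant. Thus $v^{\mathrm T}G_H(s)v\equiv0$ for all $H\in\mathcal H$.

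Fix a large real $s$ and write $G=G_{H_0}(s)$. Differentiating at $H_0$ in a symmetric direction $E$ gives $(G^{\mathrm T}v)^{\mathrm T}E\,(Gv)=0$. Since $E$ is arbitrary, $Gv=0$ or $G^{\mathrm T}v=0$.

A real vector space is not a union of two proper subspaces. Hence $\operatorname{range}J^{\mathrm T}$ lies in $\ker G$ or in $\ker G^{\mathrm T}$. One of these alternatives holds for infinitely many $s$, and therefore identically, because $G_{H_0}$ is rational. □

Two lemmas are needed for Theorem 2. The first extracts a spanning set of $\ker J$ from the network.

*Lemma 1:* Let Assumption 1 hold, and suppose that $C(\ker F_w)=R^n$. Put $M_1=CB$ and $M_2=CF_wB$. Then the column space of $[M_1\ \ M_2]$ or of $[M_1^{\mathrm T}\ \ M_2^{\mathrm T}]$ equals $\ker J$.

*Proof:* At infinity, $G_{H_0}(s)=M_1s^{-1}+\tilde M_2s^{-2}+O(s^{-3})$, where

$$\tilde M_2=M_2+CF_hJM_1+M_1H_0M_1.$$

In the first case of (9), $JM_1=J\tilde M_2=0$. Then $[M_1\ \ M_2]$ and $[M_1\ \ \tilde M_2]$ have the same column space $\mathcal R\subset\ker J$. In the second case, $M_1J^{\mathrm T}=\tilde M_2J^{\mathrm T}=0$. Then $[M_1^{\mathrm T}\ \ M_2^{\mathrm T}]$ and $[M_1^{\mathrm T}\ \ \tilde M_2^{\mathrm T}]$ have the same column space $\mathcal R\subset\ker J$.

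Suppose that $\dim\mathcal R<p$. The space $H_0\ker J$ has dimension $p$, so it contains a nonzero $v=H_0\eta$, with $\eta\in\ker J$, that is orthogonal to $\mathcal R$. Then $v^{\mathrm T}G_{H_0}(s)v=O(s^{-3})$. The polynomial $\beta=\chi_{H_0}v^{\mathrm T}G_{H_0}v$ is therefore zero or has degree at most $\deg\chi_{H_0}-3$.

By (13), the roots $s_i$ of $\chi_{H_0+\tau vv^{\mathrm T}}=\chi_{H_0}-\tau\beta$ have $\sum s_i$ and $\sum s_i^2$ independent of $\tau$. For $\tau\ge0$ their real parts are nonpositive by (12). The first sum then bounds the real parts, and the second bounds the imaginary parts. So $\chi_{H_0}-\tau\beta$ stays bounded as $\tau\to\infty$, and $\beta=0$.

Now take $\tau=-1/(\eta^{\mathrm T}H_0\eta)$ and $H=H_0+\tau vv^{\mathrm T}$, so that $H\eta=0$. Choose $\omega\in\ker F_w$ with $C\omega=\eta$. By (8), $A_H\omega=0$. Since $C\omega\ne0$, the class of $\omega$ in the quotient is nonzero, and so $\chi_H(0)=0$. But $\beta=0$ gives $\chi_H=\chi_{H_0}$, which contradicts (12). □

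The second lemma uses standard dimension theory [17, Ch. I]. In particular, every component of the intersection of two irreducible varieties in an affine space has codimension at most the sum of their codimensions [17, Prop. I.7.1].

*Lemma 2:* Let $M(X)$ be an $n\times p$ matrix of complex polynomials of degree at most $D$ in $X\in\mathbb C^{m\times n}$, where $p=n-m\ge1$ and $D\ge1$. Let $V\subset\mathbb C^{m\times n}$ be an irreducible variety of codimension $q$ on which $XM(X)=0$. Suppose that some $J\in V$ has $\operatorname{rank}J=m$ and $\operatorname{rank}M(J)=p$. If $b=\lfloor m/(2D+1)\rfloor\ge2$, then

$$q\ge\tfrac18\,b\min\{b,2p\}.$$

*Proof:* (a) *A linear map of small rank.* At each $X\in V$, the differential of $XM(X)$ is

$$\Delta\mapsto\Delta M(X)+X\,M'(X)[\Delta].$$

It vanishes on the Zariski tangent space of $V$, whose dimension is at least $mn-q$. Its rank is thus at most $q$.

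The columns of $K=M(J)$ form a basis of $\ker J$. Let $K^+$ be a left inverse of $K$. If $R$ is an invertible $m\times m$ matrix with $RJ\in V$, then $JM(RJ)=0$. Hence $M(RJ)=KT$, where $T=K^+M(RJ)$.

Substitute $X=RJ$ and $\Delta=RZK^+$ in the differential, and multiply on the left by $R^{-1}$. This shows that the linear map

$$\Psi_R:\ Z\mapsto ZT+J\,M'(RJ)[RZK^+],\qquad Z\in\mathbb C^{m\times p},\tag{14}$$

has rank at most $q$.

(b) *A family of test matrices.* Put

$$L=2D,\qquad c=\lceil b/2\rceil,\qquad a=b-c+1,\qquad e=a(a+1)/2.$$

Let $\mathcal C$ be the closed cone of tuples $Y=(Y_1,\dots,Y_L)$ of complex $b\times b$ matrices with $\operatorname{rank}(Y_1\cdots Y_L)<c$. We claim that $\mathcal C$ has codimension at least $e$. Exact codimensions of such sets are computed in [18], but the following count suffices.

Stratify by the coranks $a_i$ of $Y_1\cdots Y_i$, with $a_0=0$. Given the earlier factors, $Y_i$ matters only through its action on a row space of dimension $b-a_{i-1}$. Prescribing $a_i$ thus prescribes rank $b-a_i$ for a free $(b-a_{i-1})\times b$ matrix. This has codimension

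$$(a_i-a_{i-1})a_i\ge(a_{i-1}+1)+\dots+a_i.$$

On $\mathcal C$ we have $a_L\ge a$, so summing over $i$ proves the claim. Consequently, there is a linear space $\Lambda$ of tuples with $\dim\Lambda=e$ and $\Lambda\cap\mathcal C=\{0\}$.

Since $(L+1)b\le m$, the first $(L+1)b$ coordinates of $\mathbb C^m$ can be divided into $L+1$ blocks of size $b$. Let $R(Y)$ be the $m\times m$ identity matrix with $-Y_i$ inserted in block position $(i,i+1)$, for $i=1,\dots,L$. It is invertible, and the $(1,L+1)$ block of its inverse is $Y_1\cdots Y_L$. Put $T(Y)=K^+M(R(Y)J)$, so that $T(0)=I$.

(c) *Escape to infinity.* We have $a\ge(b+1)/2$. If $q\ge e-1$, then

$$q\ge\frac{(b+1)(b+3)}8-1\ge\frac{b^2}8,$$

and the lemma holds. Assume therefore that $q\le e-2$.

The map $Y\mapsto R(Y)J$ is affine and injective. Hence the algebraic set

$$\{Y\in\Lambda:\ R(Y)J\in V,\ \det T(Y)=1\},$$

which contains $0$, has dimension at least $e-q-1\ge1$. A complex affine variety of positive dimension is unbounded. Choose a sequence in this set with $t=\|Y\|\to\infty$ and $Y/t\to\bar Y\in\Lambda\setminus\{0\}$. The constants below are uniform along the tail of this sequence.

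Since $\bar Y\notin\mathcal C$, the $c$-th largest singular value of $Y_1\cdots Y_L$ is at least a positive multiple of $t^L$. The same holds for $R^{-1}$, which contains this product as a block. Hence there is a $c$-dimensional subspace $\mathcal E\subset\mathbb C^m$ on which $R$ has norm $O(t^{-2D})$.

Let $\sigma_1\ge\dots\ge\sigma_p$ be the singular values of $T$, and let $j=\lceil p/2\rceil$. From $\det T=1$ we get $\sigma_1\ge1$ and $1\le\sigma_1^{j-1}\sigma_j^{p-j+1}$. Thus $\sigma_j\ge1/\sigma_1\ge c_1t^{-D}$ for some $c_1>0$. So there is a $j$-dimensional space $\mathcal F$ of row vectors on which $\|\eta T\|\ge c_1t^{-D}\|\eta\|$.

The matrices $Z$ with columns in $\mathcal E$ and rows in $\mathcal F$ form a space of dimension $cj$. We have $\|M'(RJ)\|=O(t^{D-1})$. For such $Z$, (14) therefore gives, in the Frobenius norm,

$$\|\Psi_R(Z)\|\ge\big(c_1t^{-D}-O(t^{-D-1})\big)\|Z\|.$$

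For large $t$, the map $\Psi_R$ is injective on this space. By part (a), $q\ge cj\ge bp/4$. □

*Proof of Theorem 2:* (a) *Choice of $J$ and $x^*$.* Let $\mathbb K_0\subset R$ be the countable field generated by the weights. For almost every $J$, the entries of $J$ are algebraically independent over $\mathbb K_0$. Fix such a $J$, which has rank $m$.

Put $\Phi(w)=F(w,0,0,0,J)$. We claim that the outputs of those zeros of $\Phi$ at which $C(\ker\Phi')\ne R^n$ form a null set.

Consider a zero at which $\Phi'$ has rank $i$, and choose $i$ components of $\Phi$ with independent differentials there. Locally, their common zeros form a smooth manifold that contains all zeros of $\Phi$. At each nearby zero where $\Phi'$ has rank $i$, the tangent space of this manifold is $\ker\Phi'$. The zeros in question are thus critical points of the restriction of $C$ to the manifold. Countably many such manifolds suffice for each $i$, so the claim follows from Sard's theorem.

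Hence almost every $x^*$ has two properties. Every rest state with output $x^*$ satisfies $C(\ker F_w)=R^n$, and the entries of $J$ and $x^*$ are jointly algebraically independent over $\mathbb K_0$. Fix such an $x^*$, and suppose that a rest state $(x^*,z^*)$ satisfies Assumption 1.

(b) *A polynomial basis of the kernel.* Let $\mathbb K$ be the field generated over $\mathbb K_0(x^*)$ by the $k$ components of $z^*$, together with the values and first derivatives of the $u$ activation functions at their rest inputs. Its transcendence degree over $\mathbb K_0(x^*)$ is at most $k+2u$.

Let $\partial$ denote differentiation with respect to $(w,\nabla f)$. By the chain rule,

$$\partial y_i=\operatorname{diag}(\varphi_i')\Big(\partial\Pi_i+\sum_{j<i}\frac{\partial\Pi_i}{\partial y_j}\,\partial y_j\Big).\tag{15}$$

The same formula without the diagonal factor gives $\partial F$. In these formulas, give every quantity its rest value, except that each explicit occurrence of $J$ is replaced by a matrix $X$ of indeterminates.

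By induction on $i$, the matrices $F_w$ and $B$ are the values at $X=J$ of polynomial matrices of degree at most $d$ with coefficients in $\mathbb K$. The matrices $M_1,M_2$ of Lemma 1 are therefore values of such matrices of degree at most $2d$. By that lemma we can select $p$ columns to form a polynomial matrix $M(X)$ over $\mathbb K$ with

$$\deg M\le2d,\qquad JM(J)=0,\qquad\operatorname{rank}M(J)=p.$$

(c) *Counting dimensions.* The entries of $J$ are algebraically independent over $\mathbb K_0(x^*)$. So $\mathbb K(J)$ has transcendence degree at least $mn-k-2u$ over $\mathbb K$.

Let $\bar{\mathbb K}$ be the algebraic closure of $\mathbb K$ in $\mathbb C$. The polynomials in $\bar{\mathbb K}[X]$ that vanish at $J$ form a prime ideal. Its zero set $V\subset\mathbb C^{m\times n}$ is irreducible, contains $J$, and has dimension equal to that transcendence degree. Thus $V$ has codimension at most $k+2u$.

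The entries of $XM(X)$ belong to the ideal, so they vanish on $V$. Lemma 2 with $D=2d$ now gives $k+2u\ge\frac18b\min\{b,2p\}$, contradicting (10). □

*Proof of Theorem 3:* Let $x^*$ be a nondegenerate minimizer. Write $J=J(x^*)$, and let $P$ be the orthogonal projection onto $\ker J$. Take as rest state $\lambda=\lambda^*$, with $S=(JJ^{\mathrm T})^{-1}$ in (5) and with $U$ any orthonormal basis of $\ker J$ in (6). These choices depend only on first-order data. In (5) they are forced by $\dot\lambda=0$ and $\dot S=0$, which proves uniqueness.

At these states $r=0$ and $h=0$, and $\delta r=H\delta x+J^{\mathrm T}\delta\lambda$. Since $PJ^{\mathrm T}=0$, both networks have the linearized output equation

$$\delta\dot x=-(\mu PH+\rho W)\,\delta x,\tag{16}$$

where $W=I-P$ for (5) and $W=J^{\mathrm T}J$ for (6).

Use an orthonormal basis adapted to $\ker J\oplus\operatorname{range}J^{\mathrm T}$, with blocks indexed by 1 and 2. The matrix in (16) is block triangular. Its diagonal blocks $-\mu H_{11}$ and $-\rho W_{22}$ are negative definite, so (16) is exponentially stable. Also,

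$$\delta\dot\lambda=-JJ^{\mathrm T}\delta\lambda-JH\delta x.$$

For (5), the remaining equation is $\delta\dot S=-JJ^{\mathrm T}\delta S-\delta S\,JJ^{\mathrm T}$, up to terms in $\delta x$. The full linearization is block triangular with stable diagonal blocks. The vector field is continuously differentiable, so the equilibrium is exponentially stable.

For (6), put $Q=UU^{\mathrm T}$. Then $\dot Q=\Gamma Q+Q\Gamma$, where $\Gamma=I-Q-J(x)^{\mathrm T}J(x)$. Thus $(x,\lambda,Q)$ obeys a closed system, with $Q$ on the manifold of symmetric matrices of rank $p$. The tangent space of this manifold at $P$ is given by $\delta Q_{22}=0$. On it, up to terms in $\delta x$,

$$\delta\dot Q_{11}=-2\,\delta Q_{11},\qquad\delta\dot Q_{21}=-(J^{\mathrm T}J)_{22}\,\delta Q_{21}.$$

Hence $(x^*,\lambda^*,P)$ is exponentially stable for the closed system. The map $U\mapsto UU^{\mathrm T}$ is locally Lipschitz, and $\|U\|_F^2=\operatorname{tr}Q$ stays bounded. Solutions of (6) starting near the rest state therefore exist for all $t\ge0$, and the rest state is output stable. □
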